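# The Price of an $x^2$: Scaling Slopes of Shallow GLUs on Smooth Targets under Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Queiruga (2026) traced the advantage of GLUs over MLPs to an $x^2$ term, which improves the 1D root mean squared error from $P^{-2}$ to $P^{-3}$. We ask what this term costs in weight norm, and how much of its benefit survives weight decay. We consider one hidden layer with ReLU gates, an $\ell^2$ penalty on all weights and biases, and any fixed $C^\infty$ target that is not a polynomial of degree at most two.

In every dimension $d$, the best GLU with $P$ parameters and Euclidean weight norm at most $R\ge1$ has error of exact order
$$P^{-3}+R^{-6}P^{-2}+R^{-42}.$$
As the weight decay tends to zero, the global minimizers of a sufficiently wide 1D GLU have slope $7/3$, rather than $3$, in the number of surviving neurons. In the white noise model with sample size $D$, the global minimizers of a sufficiently wide GLU with tuned weight decay have, with high probability, mean squared error of exact order $D^{-14(2d+3)/(43d+42)}$. We derive corresponding laws for the Gated Quadratic Unit and for squared ReLU. The GLU has a steeper data slope than squared ReLU precisely when $d\ge10$.

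## 1 Introduction

Gated linear units (Dauphin et al., 2017; Shazeer, 2020) are a standard component of language models. Queiruga (2026) explained their accuracy through numerical analysis. With ReLU gates, the network
$$y(x)=\sum_{i=1}^n a_i\,\mathrm{relu}(G_ix+g_i)\,(U_ix+u_i)$$
is a quadratic spline, so in 1D it reaches error $n^{-3}$ where an MLP reaches $n^{-2}$. That argument places no limit on the weights, whereas networks are usually trained with weight decay. Can a regularized GLU afford its $x^2$?

A GLU neuron is a product of three groups of weights, so a neuron of amplitude $c$ costs about $c^{2/3}$ in squared norm. A quadratic spline with $n$ knots uses $n$ amplitudes of size $1/n$ and therefore costs $n^{1/3}$. A budget $S=R^2$ buys $S^3$ knots and an error of $S^{-9}$.

A GLU can do better by setting its ungated branch to a constant, which turns a neuron into a plain ReLU. The residual of the quadratic spline has curvature $S^{-3}$. It can be fitted by $S^9$ ReLUs of amplitude $S^{-12}$, which again cost $S$ in total. The error falls to $S^{-3}(S^9)^{-2}=R^{-42}$.

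We prove that this two-stage construction is optimal, and derive three laws from it. Each holds for every fixed $C^\infty$ target on $[-1,1]^d$ that is not a polynomial of degree at most two. Biases are included in the norm, $L$ is the $L^2$ error, and $P\asymp n$.

- **Weight norm.** The best GLU of norm at most $R\ge1$ has $L\asymp P^{-3}+R^{-6}P^{-2}+R^{-42}$.
- **Weight decay.** For $0<\lambda\le1$, every global minimizer of $L^2+\lambda|\theta|^2$ has
$$L\asymp P^{-3}+\lambda^{3/7}P^{-2/7}+\lambda^{21/43}.\tag{1}$$
If $d=1$, $\lambda$ is small and the network is wide enough, then $n_{\rm act}\asymp\lambda^{-9/43}$ neurons survive and $L\asymp n_{\rm act}^{-7/3}$.
- **Data.** In the white noise model with sample size $D$, for $0<\lambda\le1$ and sufficient width, every global minimizer satisfies, with high probability,
$$L^2\asymp\lambda^{42/43}+\lambda^{-d}D^{-1-2d/3}.\tag{2}$$

All bounds are two-sided and have no logarithmic factors.

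## 2 Background

Empirical scaling laws fit the loss by one power of the parameter count plus one power of the data size (Hoffmann et al., 2022). Queiruga (2026) derived parameter exponents for unregularized 1D networks by explicit construction. The same paper proposed the Gated Quadratic Unit (GQU), which has a second ungated branch.

The reduction of weight decay to a penalty on amplitudes is well known. Neyshabur et al. (2015) and Savarese et al. (2019) showed that it gives an $\ell^1$ penalty for shallow ReLU networks. Savarese et al. and Zhang and Wang (2023) obtained $\ell^p$ penalties with $p<1$ for parallel deep networks, and the latter proved near-minimax upper bounds on Besov classes. Pieper and Petrosyan (2022) showed that suitable concave penalties force finite width. Defilippis et al. (2025) and Girardin et al. (2026) derived scaling laws for regularized quadratic networks without gates.

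For shallow ReLU networks with weight decay, Parhi and Nowak (2023) proved the mean squared error rate $D^{-(d+3)/(2d+3)}$, up to logarithms. For $\mathrm{relu}^s$ networks with an $\ell^1$ path norm in place of weight decay, Li et al. (2026) obtained $D^{-(d+2s+1)/(2d+2s+1)}\log D$. These results concern sampled data and larger target classes than ours. Their exponents do not improve with further smoothness, and they tend to $1/2$ as $d$ grows.

Squared ReLU (So et al., 2021) is a GLU whose two branches are tied. Arefin et al. (2026) separated tied from untied units by the width needed to represent polynomials exactly. Our separation is in the scaling exponent. We know of no earlier determination of the error of a gated network in terms of its Euclidean weight norm.

## 3 Theoretical Derivation of the Weight Norm Slope

Let $\Omega=[-1,1]^d$ and $\tilde x=(x,1)$, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. For integers $k\ge2$ and $1\le s\le k$, consider
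$$y(x)=\sum_{i=1}^n a_i\,\mathrm{relu}(G_i\cdot\tilde x)^s\prod_{j=1}^{k-s}(U_{ij}\cdot\tilde x).\tag{3}$$
The GLU is $(k,s)=(2,1)$, the GQU is $(3,1)$, and squared ReLU is $(2,2)$. We omit an output bias, since the neurons can represent constants. The vector $\theta$ contains all of the $a_i$, $G_i$ and $U_{ij}$.

Throughout, **$f$ is the restriction to $\Omega$ of a function in $C^\infty(\mathbb R^d)$, and is not a polynomial of degree at most $k$ on $\Omega$.** Constants, including those in $\lesssim$ and $\asymp$, depend only on $f,d,k,s$.

**The cost of a network.** The amplitude of neuron $i$ is $c_i=|a_i||G_i|^s\prod_j|U_{ij}|$. The neuron is *active* if $c_i>0$. We write $y=\sum c_i\phi_i$, where $\phi_i$ is built from unit vectors and a sign. Define the *cost*
$$S(y)=\sum_i c_i^p,\qquad p=\frac2{k+1}<1.$$
Apply the AM–GM inequality to $a_i^2$, to $s$ copies of $|G_i|^2/s$, and to the $|U_{ij}|^2$. This gives
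$$|\theta|^2\ge\kappa S(y),\qquad\kappa=(k+1)s^{-s/(k+1)},\tag{4}$$
with equality after a rescaling that preserves every neuron. Adding networks adds their widths and costs. Multiplying a network by $t$ multiplies its cost by $|t|^p$.

**The exponents.** Put
$$\rho=\frac1{1-p}=\frac{k+1}{k-1},\qquad J=k-s+1,\qquad \pi_j=\rho+\dots+\rho^j,\qquad\gamma=\pi_J+s\rho^J,$$
with $\pi_0=0$. For real $n,S\ge1$ and $1\le j\le J$, define
$$m_j=\min(n,S^{\rho^j}),\qquad A_j=\frac1{m_1\cdots m_j},\qquad\mathcal E(n,S)=A_J\,m_J^{-s},$$
and set $m_0=A_0=1$. Separating cases according to how many $m_j$ are smaller than $n$ gives
$$\mathcal E(n,S)=\max\Big\{S^{-\gamma},\ \max_{0\le j<J}S^{-\pi_j}n^{-(k+1-j)}\Big\}.\tag{5}$$
In particular, changing $n$ or $S$ by a constant factor changes $\mathcal E$ by at most a constant factor. We will use
$$p\pi_j=\rho^j-1,\qquad m_jA_j^p\le S.\tag{6}$$
The identity follows from $p\rho=\rho-1$. The inequality follows by induction, because $m_jA_j^p=m_j^{1/\rho}A_{j-1}^p$, while $m_1^{1/\rho}\le S$ and $m_j^{1/\rho}\le m_{j-1}$ for $j\ge2$.

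**Theorem 1.** *For $n,S\ge1$,*
$$\inf\{\|y-f\|:\ y\text{ has width at most }n\text{ and cost at most }S\}\asymp\mathcal E(n,S).$$

For the GLU, $\rho=3$ and $\gamma=21$. By (4) and (5), Theorem 1 is then the first law of the introduction.

**Parameter construction in 1D.** We use the classical spline estimate (de Boor and Fix, 1973; Schumaker, 2007, Chapter 6). Let $q\ge1$, $m\ge1$ and $e\in W^{q+1,\infty}[-T,T]$, where we take $T=\sqrt d$. Then there is a $C^{q-1}$ spline $v$ of degree $q$ on $\lceil m\rceil$ equal cells with
$$\|(e-v)^{(i)}\|_\infty\lesssim m^{i-q-1}\|e^{(q+1)}\|_\infty,\qquad0\le i\le q.\tag{7}$$
Since $e^{(q)}$ is continuous, the jumps of $v^{(q)}$ are $O(\|e^{(q+1)}\|_\infty/m)$.

Let $\|g\|_{W^{k+1,\infty}}\le1$ and put $e_0=g$. For $j=1,\dots,J$, apply (7) to $e_{j-1}$ with $q=k+1-j$ and $m=m_j$. Call the spline $v_j$, and put $e_j=e_{j-1}-v_j$. By induction, $\|e_j\|_{W^{k+1-j,\infty}}\lesssim A_j$. The last stage has $q=s$, so
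$$\Big\|g-\sum_jv_j\Big\|_\infty\lesssim A_{J-1}m_J^{-s-1}=\mathcal E(n,S).$$

Each $v_j$ is a polynomial with bounded coefficients plus at most $m_j$ terms $b\,(t-t_0)_+^q$ with $|b|\lesssim A_j$. Such a term is one neuron of amplitude $O(A_j)$: set $q-s$ ungated branches to $t-t_0$ and the others to $1$. The polynomial is a bounded combination of the neurons $(t+T+i)_+^k$, $0\le i\le k$. The total width is $O(n)$. By (6), the total cost is $O(1+\sum_jm_jA_j^p)=O(S)$.

**Parameter construction in higher dimensions.** Multiply $f$ by a smooth cutoff equal to $1$ on $\Omega$, and expand it in a Fourier series on $[-2,2]^d$. On $\Omega$ this gives
$$f(x)=\sum_{\nu\ge1}b_\nu\, g_\nu(\omega_\nu\cdot x),\qquad|\omega_\nu|=1,\quad\|g_\nu\|_{W^{k+1,\infty}}\le1,$$
where $b_\nu$ decays faster than every power of $\nu$. For $\nu\le\sqrt n$, apply the 1D construction to $g_\nu$ with parameters $(n/\nu^2,S)$, and drop the remaining terms. The width is $O(n)$ and the cost is $O(S\sum|b_\nu|^p)=O(S)$. By (5), the error is at most a constant times
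$$\mathcal E(n,S)\sum_\nu|b_\nu|\nu^{2k+2}+\sum_{\nu>\sqrt n}|b_\nu|\lesssim\mathcal E(n,S).$$
To meet the budgets exactly, first divide $n$ and $S$ by a large constant. If either quotient is below $1$, then $\mathcal E(n,S)\gtrsim1$ and the zero network suffices. This proves the upper bound.

**Optimality of the construction.** Let $y$ have width at most $n$ and cost at most $S$. By the assumption on $f$, some directional derivative $\partial_v^{k+1}f$ is nonzero at an interior point. It is therefore of one sign and bounded away from zero on a small cylinder of segments parallel to $v$.

Restrict $e=f-y$ to one of these segments. The restriction is $C^{s-1}$ and piecewise smooth, and we take its derivatives piecewise. Neuron $i$ has at most one knot on the segment. It contributes at most $C_1c_i$ to the jump of any derivative there.

We prove the following for $j=0,\dots,J$, with positive constants $\eta_j,\ell_j,b_j$ that do not depend on $y$, $n$, $S$ or the segment.

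> $(H_j)$ There are disjoint intervals of common length $\eta_j/m_j$ and total length at least $\ell_j$. On each of them, $e^{(k+1-j)}$ has one sign and modulus at least $b_jA_j$.

Statement $(H_0)$ holds because $y^{(k+1)}=0$ between knots. Assume $(H_{j-1})$, and write $b=b_{j-1}A_{j-1}$ and $q=k+1-j$.

Order the amplitudes decreasingly, and call the first $M=\lceil Km_j\rceil$ neurons *large*, where $K\ge1$. The remaining, *small* neurons satisfy
$$\sum_{i>M}c_i\le K^{1-1/p}A_{j-1}.\tag{8}$$
Indeed, the sum is empty if $m_j=n$. Otherwise $m_j=S^{\rho^j}$. Since $c_i^p\le S/M$ for $i>M$, the sum is at most $S(S/M)^{1/p-1}$. By (6) this is at most $K^{1-1/p}S^{-\pi_{j-1}}$, and $S^{-\pi_{j-1}}\le A_{j-1}$.

Cut the intervals of $(H_{j-1})$ into open cells of length $h=\eta/m_j$. Discard three sets:

1. The leftover ends. They form at most a fraction $\eta/\eta_{j-1}$ of the length, because $m_j\ge m_{j-1}$.
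2. The cells containing a knot of a large neuron. Their total length is at most $(K+1)\eta$.
3. The cells in which small neurons contribute jumps of $e^{(q)}$ of total modulus above $bh/8$. By (8), their total length is at most $8C_1K^{1-1/p}/b_{j-1}$.

Choose $K$ large and then $\eta$ small, so that cells of total length at least $\ell_{j-1}/2$ remain.

On a remaining cell, $e^{(q)}=u+w$, where $w$ is a step function with $|w|\le bh/8$ and $u$ is absolutely continuous with $u'=e^{(q+1)}$. By symmetry assume $u'\ge b$. If $u\ge0$ at the midpoint, then $u\ge bh/4$ on the last quarter of the cell. Otherwise $u\le-bh/4$ on the first quarter. On that quarter, $e^{(q)}$ has one sign and modulus at least $bh/8=(b_{j-1}\eta/8)A_j$. This proves $(H_j)$.

Now let $I$ be an interval of $(H_J)$. On $I$, the function $e^{(s-1)}$ is absolutely continuous, and $e^{(s)}$ has one sign and modulus $\gtrsim A_J$. The $s$-th finite difference of $e$ with step $|I|/(s+1)$ therefore has modulus $\gtrsim A_J|I|^s$ wherever it is defined in $I$. Hence $\int_Ie^2\gtrsim A_J^2|I|^{2s+1}$. Summing over $I$ and integrating over the segments gives $\|f-y\|\gtrsim A_Jm_J^{-s}$. This completes the proof of Theorem 1. ∎

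## 4 Scaling Slopes under Weight Decay

We now minimize $\|y_\theta-f\|^2+\lambda|\theta|^2$ over networks of width $n$. Minimizers exist by coercivity. By (4), they also minimize $\|y-f\|^2+\kappa\lambda S(y)$. Put
$$\sigma=2s+1,\qquad n_\lambda=\lambda^{-\rho^J/(2\gamma+1)},\qquad\alpha=\gamma/\rho^J.$$

**Theorem 2.** *Let $0<\lambda\le1$. Let $\hat y$ be any global minimizer, with error $L=\|\hat y-f\|$ and $n_{\rm act}$ active neurons.*

*(a) In every dimension,*
$$L\asymp\lambda^{\gamma/(2\gamma+1)}+\sum_{j=0}^{J-1}\big(\lambda^{\pi_j}n^{-(k+1-j)}\big)^{1/(2\pi_j+1)}.$$
*The rate $L\lesssim n^{-(k+1)}$ holds along a sequence of pairs $(n,\lambda)$ if and only if $\lambda\lesssim n^{-2(k+1)-1/\rho}$ along it.*

*(b) If $\lambda$ is sufficiently small and $n\ge n_\lambda$, then $n_{\rm act}\gtrsim n_\lambda$ and $L\gtrsim n_{\rm act}^{-\alpha}$. If also $d=1$, then*
$$n_{\rm act}\asymp n_\lambda,\qquad L\asymp n_{\rm act}^{-\alpha}.$$

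**The error of a minimizer.** Since $\mathcal E(n,1)=1$, there is a unique $S_*\ge1$ with $\mathcal E(n,S_*)^2=\lambda S_*$. Comparison with the construction of Theorem 1 gives $L^2+\lambda S(\hat y)\lesssim\lambda S_*$. In particular $S(\hat y)\lesssim S_*$, so the lower bound of Theorem 1 gives $L\gtrsim\mathcal E(n,S_*)$. Thus $L\asymp\sqrt{\lambda S_*}$. Solving for $S_*$ with each term of (5), and taking the largest solution, gives the formula in (a).

The bound $\mathcal E(n,S_*)\lesssim n^{-(k+1)}$ is equivalent to $m_1\gtrsim n$, that is, to $S_*\gtrsim n^{1/\rho}$. Together with $\lambda S_*=\mathcal E(n,S_*)^2\ge n^{-2(k+1)}$, this proves both directions of the last statement in (a).

**Many neurons survive.** If $n\ge n_\lambda$, then $S_*=\lambda^{-1/(2\gamma+1)}$ and $L\asymp S_*^{-\gamma}=n_\lambda^{-\alpha}$. For small $\lambda$, the minimizer is therefore nonzero. Apply Theorem 1 at width $n_{\rm act}$:
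$$S_*^{-\gamma}\gtrsim\mathcal E(n_{\rm act},S_*)\ge S_*^{-\pi_{J-1}}n_{\rm act}^{-(s+1)}.$$
Since $\gamma-\pi_{J-1}=(s+1)\rho^J$, we obtain $n_{\rm act}\gtrsim n_\lambda$.

**Freezing a gate.** Fix a unit vector $G_0$. For $|G-G_0|\le h$, put
$$\psi_G(x)=\mathrm{relu}(G\cdot\tilde x)^s-\mathbf 1\{G_0\cdot\tilde x>0\}\,(G\cdot\tilde x)^s.$$
This function vanishes outside the slab $\{x\in\Omega:|G_0\cdot\tilde x|\le h\sqrt{d+1}\}$. The slab has volume $O(h)$, because either the first $d$ coordinates of $G_0$ have norm bounded below or $|G_0\cdot\tilde x|\ge1/2$ on $\Omega$. On the slab, $|G\cdot\tilde x|\lesssim h$. Since $\psi_{G_0}=0$, for $G,G'$ within $h$ of $G_0$ we have
$$\|\psi_G-\psi_{G'}\|\lesssim h^{s-1/2}|G-G'|,\qquad\|\psi_G\|\lesssim h^{\sigma/2}.\tag{9}$$
A normalized neuron with gate $G_i$ within $h$ of $G_0$ can be written as
$$\phi_i=\mathbf 1\{G_0\cdot\tilde x>0\}\,P_i+q_i\,\psi_{G_i},\tag{10}$$
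where $P_i$ and $q_i$ are polynomials of degree at most $k$ with bounded coefficients.

**Few neurons survive.** We use the second-order condition for a concave penalty, as Chen et al. (2010) did for sparse linear regression. Write $m=n_{\rm act}$ and $\nu=1+\binom{d+k}{k}$. We may assume $m\ge2\nu$.

At least $m/2$ active neurons have $c_i^p\le2S(\hat y)/m$. Cover the unit sphere of $\mathbb R^{d+1}$ by at most $m/(2\nu)$ sets of diameter $h\lesssim m^{-1/d}$. One set contains the normalized gates of $\nu$ of these neurons. Take $G_0$ in that set.

The $\nu$ polynomials $P_i$ in (10) are linearly dependent, so $\sum\xi_iP_i=0$ for some unit vector $\xi$. By (9), $\|\sum\xi_i\phi_i\|^2\lesssim m^{-\sigma/d}$. Replace $c_i$ by $c_i+t\xi_i$. The second derivative of the objective at $t=0$ is nonnegative, so
$$2\Big\|\sum\xi_i\phi_i\Big\|^2\ge\kappa\lambda p(1-p)\sum c_i^{p-2}\xi_i^2\gtrsim\lambda\Big(\frac m{S_*}\Big)^k.$$
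Here we used $p-2=-kp$. By (6), $k+1+2\gamma=(k+\sigma)\rho^J$. It follows that
$$m^{k+\sigma/d}\lesssim S_*^{k+1+2\gamma}=n_\lambda^{k+\sigma}.$$
For $d=1$ this gives $m\lesssim n_\lambda$, which completes the proof of Theorem 2. ∎

For the GLU, part (a) is (1). At fixed $\lambda$, the slope in $n$ is $3$ until $n\asymp\lambda^{-3/19}$, then $2/7$ until $n\asymp\lambda^{-9/43}$, and then $0$.

## 5 Theoretical Derivation of the Data Slope

We model $D$ noisy samples by the Gaussian white noise observation $dY=f\,dx+\tau\,dW$, where $\tau=D^{-1/2}$. Thus $W(g)=\int g\,dW$ is linear in $g$ and centered Gaussian with variance $\|g\|^2$. We take a version that is continuous in the network weights.

Training minimizes $\|y_\theta\|^2-2\int y_\theta\,dY+\lambda|\theta|^2$. By (4), this amounts to minimizing
$$F(y)=\|y-f\|^2-2\tau W(y-f)+\kappa\lambda S(y).$$
Define
$$B=\lambda^{2\gamma/(2\gamma+1)},\qquad N=(\lambda^{k+1}D^k)^{-d/\sigma},\qquad V=N/D.$$
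Here $B$ is the squared error floor of Theorem 2, and $N$ is the number of neurons that can profitably be spent on fitting noise.

**Theorem 3.** *There are constants $c,C>0$ with the following property. Let $0<\lambda\le1$, $D\ge1$ and $n\ge C(n_\lambda+N)$. With probability at least $1-Ce^{-cD(B+V)}$, global minimizers exist and all of them satisfy*
$$\|\hat y-f\|^2\asymp B+V.$$
*The minimum of $B+V$ over $\lambda\in(0,1]$ has order $D^{-\beta}$, where*
$$\beta=\frac{2\gamma(\sigma+kd)}{2\gamma\sigma+(2\gamma+1)(k+1)d}.$$

Since $\beta<1$, the probability tends to one uniformly in $\lambda$. For the GLU, the theorem gives (2).

**How much noise a network can fit.** Put $r=\frac1p-\frac12+\frac\sigma{2d}$, and note that $r>1/2$. The following matching estimates are proved in Appendix A.

**Lemma 1.** *For $M\ge1$, with probability at least $1-e^{-M/2}$, every network $y$ of any width satisfies*
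$$|W(y-f)|\lesssim\sqrt M\,\big(\|y-f\|+S(y)^{1/p}M^{-r}\big).$$

**Lemma 2.** *For sufficiently large $M$, with probability at least $1-e^{-cM}$, there is a network $z$ of width $O(M)$ with*
$$\|z\|^2\lesssim M,\qquad W(z)\gtrsim M,\qquad S(z)\lesssim M^{1+p\sigma/(2d)}.$$

**Upper bound.** We may assume that $M_0=D(B+V)$ is large, since the probability bound is otherwise vacuous. The definition of $N$ is equivalent to
$$\lambda\,(N^{\sigma/d}/D)^{p/2}=1/D,\tag{11}$$
which implies $(V/\lambda)^{1/p}N^{-r}=\sqrt V$.

For a network $y$, write $X=\|y-f\|^2/V$ and $Z=\lambda S(y)/V$. Put $t_0=1+B/V=M_0/N$. Apply Lemma 1 at $M=2^iM_0$ for all $i\ge0$, and write $M=tN$. Outside an event of probability $O(e^{-M_0/2})$,
$$\frac{2\tau|W(y-f)|}V\le C_2\big(\sqrt{tX}+Z^{1/p}t^{1/2-r}\big)\qquad\text{for all }y\text{ and all }t\ge t_0.\tag{12}$$
Values of $t$ between the dyadic ones are absorbed in $C_2$.

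Choose $t=t_0+\eta Z$ with $\eta=\kappa/(2C_2^2)$. The first term on the right is at most $X/2+C_2^2t_0/2+\kappa Z/4$. The second is at most $C_2Z^{1/p}(1+\eta Z)^{1/2-r}$. For large $Z$ this has order $Z^{1-\sigma/(2d)}$, so it is at most $\kappa Z/4+O(1)$. Consequently
$$F(y)/V\ge(X+\kappa Z)/2-O(t_0).\tag{13}$$
In particular, the training objective is coercive in $\theta$, and minimizers exist.

Theorem 1 supplies a deterministic network $y_0$ of width at most $n_\lambda$ with $\|y_0-f\|^2+\lambda S(y_0)\lesssim B$. With probability at least $1-2e^{-M_0/2}$,
$$\tau|W(y_0-f)|\lesssim\sqrt{B(B+V)}.\tag{14}$$
Hence $F(\hat y)\le F(y_0)\lesssim B+V$, and (13) gives
$$\|\hat y-f\|^2+\lambda S(\hat y)\lesssim B+V.\tag{15}$$

**Lower bound when noise dominates.** Suppose $V>KB$, where $K\ge1$ is a constant to be chosen. Then $t_0\le2$ and $N\ge M_0/2$. Take $z$ from Lemma 2 with $M=\delta N$, and put $z_1=\epsilon\tau z$, where $0<\epsilon,\delta\le1$. By (11),
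$$2\|z_1\|^2-2\tau W(z_1)+\kappa\lambda S(z_1)\le\delta V\big(C\epsilon^2-c\epsilon+C\delta^{p\sigma/(2d)}\big).$$
Fix $\epsilon$ small and then $\delta$ small. The right side is then at most $-2c_1V$, where $c_1>0$ does not depend on $K$.

The network $y_0+z_1$ fits in width $n$. By (14),
$$F(\hat y)\le F(y_0+z_1)\le-2c_1V+O(B+\sqrt{BV})\le-c_1V$$
once $K$ is large. This forces $2\tau W(\hat y-f)\ge c_1V$. By (15), $\hat y$ has $Z\lesssim1$. In (12), take for $t\ge2$ a constant so large that the second term contributes at most $c_1/2$. Then $X\gtrsim1$, that is, $\|\hat y-f\|^2\gtrsim V\gtrsim B+V$.

**Lower bound when weight decay dominates.** Suppose $V\le KB$, with $K$ as just fixed. By (15), $S(\hat y)\lesssim B/\lambda=\lambda^{-1/(2\gamma+1)}$. Theorem 1 then gives $\|\hat y-f\|^2\gtrsim B\gtrsim B+V$.

Finally, $B$ increases and $V$ decreases with $\lambda$. Solving $B=V$ gives $\beta$. This completes the proof of Theorem 3. ∎

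## 6 Architecture Design under Weight Decay: Tied and Untied Gates

Table 1 evaluates the exponents for three units.

*Table 1: Exact slopes under the assumptions of Theorems 1–3. The last column is for the squared error. The others are for the error $L$.*

| Unit | Width, $k+1$ | Weight norm, $2\gamma$ | Surviving neurons in 1D, $\alpha$ | Data, $\beta$ |
|---|---|---|---|---|
| Squared ReLU | $3$ | $18$ | $3$ | $\dfrac{6(2d+5)}{19d+30}$ |
| GLU | $3$ | $42$ | $7/3$ | $\dfrac{14(2d+3)}{43d+42}$ |
| GQU | $4$ | $44$ | $11/4$ | $\dfrac{11(d+1)}{15d+11}$ |

**Untying the branches.** The width slope does not distinguish the GLU from squared ReLU, but the norm slope does. The GLU's plain ReLU neurons raise it from $18$ to $42$. The same neurons also make noise cheaper to fit, and the dimension decides which effect is larger. The difference of the two data slopes has the sign of $8d-78$. Squared ReLU is therefore ahead for $d\le9$, with $6/7$ against $14/17$ in 1D, and the GLU is ahead for $d\ge10$. The GQU has a steeper data slope than the GLU in every dimension.

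**Comparison with MLPs.** The GLU's data slope exceeds $28/43$ for every $d$. It also exceeds the exponent $(d+3)/(2d+3)$ in the ReLU guarantee of Parhi and Nowak (2023).

Without noise and at equal weight decay, a wide MLP is more accurate. For $k=s=1$, one stage of the construction in Section 3 with $n$ cells has error $O(n^{-2})$ and cost $\sum c_i=O(1)$. An MLP minimizer with $n\ge\lambda^{-1/4}$ therefore has $L\lesssim\lambda^{1/2}$. For small $\lambda$, this is below the GLU's floor $\lambda^{21/43}$.

**Scaling the regularizer.** Queiruga (2026) suggested that widening a GLU might require other components to be scaled at a different rate. Theorem 2 gives such a rate for weight decay. The GLU keeps slope $3$ exactly when $\lambda\lesssim P^{-19/3}$, which is a factor of about $81$ per doubling of the width. The GQU keeps slope $4$ exactly when $\lambda\lesssim P^{-17/2}$.

## 7 Conclusion

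We determined how the error of shallow ReLU-gated networks on smooth targets depends on width, weight norm, weight decay and data. A norm budget limits the number of quadratic pieces a GLU can use, and an optimal construction spends most of its neurons on piecewise linear corrections.

The results are asymptotic, and we report no experiments. The lower bound of Theorem 1 applies to every network, however it was trained. Theorems 2 and 3 concern global minimizers of the $\ell^2$-penalized loss and say nothing about whether an optimizer finds them. Penalizing the biases is essential, since a free bias in the ungated branch lets a GLU imitate any MLP at arbitrarily small cost.

The exact number of surviving neurons remains open for $d\ge2$, where our two bounds do not match. Smooth gates such as SwiGLU, deeper networks, and sampled data in place of white noise also remain to be treated.

## Appendix A: Fitting White Noise with Gated Neurons

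We use three standard facts (Boucheron et al., 2013, Chapters 5 and 13). Let $H\subset L^2(\Omega)$ have covering numbers $\mathcal N(\epsilon)$, and let $Z_H=\sup_{g\in H}W(g)$.

- *Concentration.* If $\mathbb EZ_H<\infty$, then $Z_H$ exceeds its mean by more than $t\sup_H\|g\|$ with probability at most $e^{-t^2/2}$. The same bound holds for deviations below the mean.
- *Dudley's bound.* $\mathbb EZ_H\lesssim\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$.
- *Sudakov's bound.* $\epsilon\sqrt{\log\mathcal N(\epsilon)}\lesssim\mathbb EZ_H$.

Siegel and Xu (2024) used local approximation in the gate parameter and nearly orthogonal ridge functions to treat $p=1$. To treat $p<1$ without logarithmic loss, we add an adaptive partition in the manner of Birman and Solomyak (1967). In both proofs, $h=M^{-1/d}$.

### A.1 Proof of Lemma 1

**Partitioning the gates.** A *cell of level $j$* is a nonempty intersection of the unit sphere of $\mathbb R^{d+1}$ with a half-open cube of the grid of side $2^{-j}h$. There are $O(2^{jd}M)$ such cells, and each has at most $2^{d+1}$ children. Fix a point $G_Q$ in each cell $Q$.

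Let $y$ have cost $S>0$. The zero network follows by a limit. Starting from level $0$, split a cell of level $j$ whenever the neurons whose normalized gates lie in it have total cost above $2^{pj/2}S/M$. Fewer than $2^{-pj/2}M$ cells are split at level $j$. The process therefore stops after $O(M)$ binary decisions. It produces $O(M)$ leaves, and only $e^{O(M)}$ different partitions can occur as $y$ varies. In a leaf of level $j$,
$$\sum c_i\le\Big(\sum c_i^p\Big)^{1/p}\le2^{j/2}(S/M)^{1/p}.\tag{16}$$

Apply (10) in each leaf $Q$ with $G_0=G_Q$. This writes $y=\bar y+S^{1/p}\psi$. Here $\bar y$ lies in a space of dimension $O(M)$ determined by the partition, and $S^{1/p}\psi=\sum c_iq_i\psi_{G_i}$. Let $\Psi$ be the set of all remainders $\psi$ obtained as $y$ varies.

**Bounding the remainders.** For a cell $Q$ of level $j$, put
$$\zeta_Q=(2^{-j}h)^{-\sigma/2}\max_{|\mu|\le k}\ \sup_{G\in Q}|W(x^\mu\psi_G)|.$$
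By (9), for each $\mu$ the rescaled functions form an $O(1)$-Lipschitz image of a subset of $\mathbb R^{d+1}$ of diameter $O(1)$, and one of them is zero. Dudley's bound and concentration give $\mathbb E\zeta_Q^{2d}\lesssim1$.

By (16) and Hölder's inequality over the $O(M)$ leaves, every $\psi\in\Psi$ satisfies
$$|W(\psi)|\lesssim M^{-1/p}h^{\sigma/2}\sum_{j\ge0}2^{j(1-\sigma)/2}\,M^{1-1/(2d)}\Big(\sum_{Q\text{ of level }j}\zeta_Q^{2d}\Big)^{1/(2d)}.$$
The inner sum runs over all cells of level $j$, so the right side does not depend on $\psi$. The last factor has expectation $O(2^{j/2}M^{1/(2d)})$. Since $\sigma\ge3$, the resulting series converges, and
$$\mathbb EZ_2\lesssim M^{1/2-r},\qquad\text{where }Z_2=\sup_{\psi\in\Psi}|W(\psi)|.$$
By Sudakov's bound, $\Psi$ contains an $M^{-r}$-net with $e^{O(M)}$ elements.

**Combining the estimates.** Choose $\psi'$ in this net with $\|\psi-\psi'\|\le M^{-r}$, and put $g=\bar y+S^{1/p}\psi'-f$. Then
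$$y-f=g+S^{1/p}(\psi-\psi'),\qquad\|g\|\le\|y-f\|+S^{1/p}M^{-r}.$$
The function $g$ lies in one of $e^{O(M)}$ fixed spaces of dimension $O(M)$. Let $Z_1$ be the supremum of $W$ over their unit balls. Concentration and a union bound give $\mathbb EZ_1\lesssim\sqrt M$. Thus
$$\Xi:=\sup_y\frac{|W(y-f)|}{\|y-f\|+S(y)^{1/p}M^{-r}}\le Z_1+2M^rZ_2$$
has expectation $O(\sqrt M)$. It is a supremum of centered Gaussian variables of variance at most $1$. Hence $\Xi\le\mathbb E\Xi+\sqrt M$ with probability at least $1-e^{-M/2}$. ∎

### A.2 Proof of Lemma 2

**A family of ridge functions.** Let $w=s+d+1$ and $\chi(t)=\Delta^w t_+^s$, where $\Delta$ is the backward unit difference. This is a nonzero function supported in $[0,w]$. It is the $d$-th derivative of a bounded function $\Lambda$ supported in $[0,w]$, namely a multiple of the cardinal B-spline of degree $s+d$.

Take $\asymp h^{1-d}$ unit vectors $\omega\in\mathbb R^d$ that are $h$-separated and lie in a cap of angular radius $\pi/4$. If $d=1$, take only $\omega=1$. For $b\in wh\mathbb Z\cap[0,1/2]$, put
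$$\chi_{\omega,b}(x)=h^{-1/2}\chi\Big(\frac{\omega\cdot x-b}h\Big).$$
There are $\asymp M$ such functions. Each is a network of $w+1$ neurons of amplitude $O(h^{-\sigma/2})$. For small $h$, each has $\|\chi_{\omega,b}\|\gtrsim1$, because $\Omega$ contains the unit ball.

**Near orthogonality.** Consider their Gram matrix under the standard Gaussian measure on $\mathbb R^d$. The diagonal entries are $O(1)$. Distinct functions with the same $\omega$ are orthogonal, since their supports have disjoint interiors.

Suppose $\omega'$ makes an angle $\vartheta\in(0,\pi/2]$ with $\omega$. Conditionally on $\omega\cdot x$, the variable $\omega'\cdot x$ has a Gaussian density $\varphi$ with standard deviation $\sin\vartheta$. Integrate by parts $d$ times using $\chi=\Lambda^{(d)}$, and sum over the disjoint supports:
$$\sum_{b'}\big|\mathbb E[\chi_{\omega',b'}\mid\omega\cdot x]\big|\lesssim h^{d-1/2}\|\varphi^{(d)}\|_{L^1}\lesssim h^{-1/2}(h/\vartheta)^d.$$
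Also $\mathbb E|\chi_{\omega,b}|\lesssim h^{1/2}$. The direction $\omega'$ thus contributes $O((h/\vartheta)^d)$ to the absolute sum of row $(\omega,b)$. Only $O(2^{i(d-1)})$ directions have $\vartheta\le2^ih$, so every absolute row sum is $O(1)$.

The Gaussian density is bounded below on $\Omega$. Therefore, for every choice of signs,
$$\Big\|\sum\pm\chi_{\omega,b}\Big\|^2\lesssim M.\tag{17}$$

**Choosing the signs.** Let $z=\sum\operatorname{sign}(W(\chi_{\omega,b}))\,\chi_{\omega,b}$. It has width $O(M)$, squared norm $O(M)$, and cost $O(Mh^{-p\sigma/2})=O(M^{1+p\sigma/(2d)})$. The variable $W(z)=\sum|W(\chi_{\omega,b})|$ has mean $\gtrsim M$. By (17), it is a maximum of centered Gaussian variables of variance $O(M)$. By concentration, it is at least half its mean with probability at least $1-e^{-cM}$. ∎
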